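# Spider Solitaire with Ordinary Cards on Ten Piles is Complete for Nondeterministic Linear Time

Claude

*Autonomous unpublished manuscript*

## Spider Solitaire

We prove that Spider Solitaire is NP-complete with the ordinary thirteen ranks, ten piles and opening layout, in one, two or four suits. Only the number of packs grows. As in Stern's paper [1], the player knows every card and a completed suit must be removed. We also determine the exact power of this game. The languages that reduce to it by substituting fixed cards for each input letter, between a fixed prefix and suffix, are precisely those accepted in nondeterministic linear time. This gives an unconditional lower bound for solving the game, and an undecidable problem about repeating stocks.

The closest earlier result is Stern's NP-completeness theorem [1], which adapts Helmert's proof for FreeCell [2]. It keeps two packs but lets both the number of ranks and the number of piles grow. Adding ranks is the standard way to generalize a solitaire [3], and it is also used for Klondike [4]. We know of no earlier hardness result for Spider with thirteen ranks.

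The form of our theorem is modeled on Greibach's hardest context-free language [5], and its proof starts from a theorem of Book and Greibach [6]. Our intermediate problem gets its nondeterminism from interleaving stacks, an idea that goes back to Ogden, Riddle and Rounds [7]. A repeating draw pile also serves as a program in Kuptsov and Khaziev's work on greedy UNO [8].

The rules are these.

- The ranks are A = 1, 2, …, 10, J = 11, Q = 12, K = 13. A *run* consists of one or more consecutive cards of one suit in a pile, with ranks falling by one toward the top.
- A *move* takes a run from the top of a pile. It puts the run on an empty pile, or on a top card of any suit whose rank exceeds the highest rank in the run by one.
- The player may deal a *row* at any time: the next ten cards of the stock go on the ten piles, one each.
- A run from K to A is removed at once, whether a move or a row completed it.
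- The game is won when every card has been removed.

Some versions forbid dealing while a pile is empty. Our proofs hold either way.

Stern proposes making the game infinite by adding suits or by lengthening them. We do neither, and we do not widen the tableau. Nothing more can be fixed in our version, since bounding the number of packs leaves finitely many instances.

## Spider Solitaire task

Fix $s\in\{1,2,4\}$ suits, one of which is spades. A **pack** has 52 cards, with $4/s$ copies of each rank in each suit. A **task** is a word of cards that is a rearrangement of some number of packs and has length $54+10t$ for some $t\ge0$. Its first 54 cards are laid cyclically on piles $1,\dots,10$, so piles 1–4 get six cards and the others five. The rest is the **stock**. Let $W_s$ be the set of winnable tasks.

$\mathrm{NTIME}(n)$ is the class of languages accepted by nondeterministic multitape Turing machines in time $O(n)$.

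**Theorem.** *Under the rules above, the following hold for each $s\in\{1,2,4\}$.*

*(a) $W_s\in\mathrm{NTIME}(n)$.*

*(b) For every $L\subseteq\Sigma^*$ in $\mathrm{NTIME}(n)$ there are words of cards $u$, $z$ and $h(\sigma)$, for $\sigma\in\Sigma$, with this property. For every $w=\sigma_1\cdots\sigma_\ell$, the word*
$$u\,h(\sigma_1)\cdots h(\sigma_\ell)\,z$$
*is a task, and it is winnable if and only if $w\in L$.*

By (a), no language outside $\mathrm{NTIME}(n)$ has a representation as in (b).

**Corollary.** *For each $s\in\{1,2,4\}$:*

1. *$W_s$ is NP-complete.*
2. *No deterministic multitape Turing machine decides $W_s$ in linear time.*
3. *Given words of cards $u,v,z$, it is undecidable whether $uv^kz\in W_s$ for some $k$.*
4. *There are fixed $u,v,z$ for which deciding $uv^kz\in W_s$, given $k$ in binary, is NEXP-complete.*

## Spider Solitaire domain

A **position** consists of the ten piles and the remaining stock. Cards in a pile are listed from bottom to top. We write $[p..q]$ for the run $p,p-1,\dots,q$, which is empty if $p<q$. The **top run** of a pile is the longest run at its top. A **full set** is one card of each rank.

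Two facts follow directly from the rules.

- **(F1)** If no pile is empty and all top cards have the same rank, there is no move.
- **(F2)** A king can be moved only to an empty pile. Nothing can be moved onto an ace, and an ace can be moved or removed only when it is a top card.

## Proof: Spider Solitaire is in NTIME(n)

As in [1, 2], we first bound the irreversible actions. Call a card *misplaced* if it lies directly on a card whose rank is not one higher. Moves never create misplaced cards. In a task with $n$ cards there are therefore at most $3n$ *events*, meaning rows, removals and moves of a misplaced card.

Between events, the highest misplaced card of a pile stays fixed, as does everything below it. The cards above it descend by one, and so does the whole pile if it has no misplaced card. Thus the changing part of each pile has at most 13 cards, and at most $53^{130}$ positions can occur between two events. A shortest win repeats no position, so it has $O(n)$ steps.

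A Turing machine checks in linear time that its input is a task. It then keeps each pile on its own tape and guesses $O(n)$ steps, each taking constant time. This proves (a).

## Proof: Spider Solitaire is NTIME(n)-hard

We pass from $L$ to a machine with three stacks, then to a program whose only choices are which stack to pop, and finally to cards. Words on abstract stacks are written top first.

**Three-stack machines:** Such a machine has disjoint finite stack alphabets $\Gamma_1,\Gamma_2,\Gamma_3$ and an initial word on each stack. For each $\sigma\in\Sigma\cup\{\mathrm{end}\}$ it has finitely many rules
$$(\alpha_1,\alpha_2,\alpha_3)\to(\beta_1,\beta_2,\beta_3),\qquad \alpha_i,\beta_i\in\Gamma_i^*,\quad \alpha_1\ne\varepsilon .$$
A rule applies if each stack $i$ begins with $\alpha_i$, and it replaces $\alpha_i$ by $\beta_i$. The machine accepts $w$ if it can apply one rule for each letter of $w$ in order, followed by an end rule. By adding rules that never apply, we may assume every rule set is nonempty.

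**Lemma 1.** *Every $L\in\mathrm{NTIME}(n)$ is accepted by a three-stack machine.*

*Proof.* Book and Greibach [6] proved that every such language is $\varphi(L_1\cap L_2\cap L_3)$ for some context-free languages $L_i$ and a letter-to-letter homomorphism $\varphi$. Take grammars for $L_i\setminus\{\varepsilon\}$ in Greibach normal form [9]: every production is $X\to\delta\gamma$, with $\delta$ a terminal and $\gamma$ a word of nonterminals. Make their nonterminals disjoint, and keep the start symbols $S_i$ off the right-hand sides.

Stack $i$ starts with $S_i\bot_i$, where $\bot_i$ is new. For each $\delta$ and each triple of productions $X_i\to\delta\gamma_i$, give $\varphi(\delta)$ the rule $(X_1,X_2,X_3)\to(\gamma_1,\gamma_2,\gamma_3)$. One end rule erases $(\bot_1,\bot_2,\bot_3)$. If $\varepsilon\in L$, another erases $(S_1,S_2,S_3)$. Accepting computations on $w\neq\varepsilon$ are exactly triples of leftmost derivations of a common word in $\varphi^{-1}(w)$. ∎

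**Blind programs:** A *blind program* is a sequence of instructions for four initially empty stacks. The instruction $\mathrm{push}_i\,c$ puts $c$ on stack $i$. The instruction $\mathrm{pop}\,c$ removes a $c$ from the top of any one stack, and fails if no stack shows $c$. A program is *executable* if the stacks can be chosen so that no pop fails. Pushing a word leaves its first letter on top. Popping a word means popping its letters in order, possibly from different stacks.

**Lemma 2.** *From a three-stack machine one can compute blind programs $P_{\rm start}$, $P_\sigma$ ($\sigma\in\Sigma$) and $P_{\rm end}$ over $\{a,b\}$ such that:*

1. *$P(w)=P_{\rm start}P_{\sigma_1}\cdots P_{\sigma_\ell}P_{\rm end}$ is executable exactly when the machine accepts $w$.*
2. *After an execution of $P(w)$, every stack consists of blocks $a^{13}$ and $b^{13}$.*
3. *In each of these programs, for each letter, the number of pushes minus the number of pops is a nonnegative multiple of 13.*

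*Proof.* We first use a larger alphabet, with new symbols $f,g,\#$. The program $P_{\rm start}$ pushes the initial words on stacks 1–3. For a rule, put $\alpha=\alpha_2\alpha_3\alpha_1$ and $\beta=\beta_2\beta_3\#\beta_1$. Its *segment* has two lines:

$$\mathrm{push}_1\,f;\quad \mathrm{push}_4\,f\alpha;\quad \mathrm{pop}\,f\alpha;$$
$$\mathrm{push}_1\,g\#\beta_1;\quad \mathrm{push}_2\,\beta_2;\quad \mathrm{push}_3\,\beta_3;\quad \mathrm{push}_4\,g\beta;\quad \mathrm{pop}\,g\beta fg .$$

Between segments, no stack contains $f$ or $g$. Stack $i\le3$ then holds a word over $\Gamma_i$, apart from a possible $\#$ on top of stack 1. A segment can proceed in two ways.

*The first $f$ comes from stack 1.* Stack 4 is blocked by its $f$, so each $\alpha_i$ must come from stack $i$. This is possible exactly when stack 1 has no $\#$ and the rule applies. In the second line, the only $f$ lies under $g\beta$ on stack 4. So all of $g\beta f$ comes from stack 4, and the last $g$ comes from stack 1. The rule has been applied and stack 1 shows $\#$.

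*The first $f$ comes from stack 4.* Stack 1 is blocked, so $\alpha_1$ must come from stack 4. Reaching its first letter requires taking all of $\alpha_2\alpha_3$ from stack 4 too. In the second line, the only $f$ lies under $g\#\beta_1$ on stack 1, so the first $g$ must come from there. Stack 4 is then blocked, $\beta f$ comes from stacks 1–3, and the last $g$ comes from stack 4. This is always possible and leaves stacks 1–3 unchanged.

For $\sigma\in\Sigma\cup\{\mathrm{end}\}$, let $P_\sigma$ consist of the segments of all rules for $\sigma$, followed by $\mathrm{push}_4\,f;\ \mathrm{pop}\,\#f$. This final $\#$ must come from stack 1. Hence $P_\sigma$ applies exactly one rule, and any applicable rule can be chosen. Each segment has a net gain of the symbols in $\beta$, which include $\#$. So no symbol is popped more often than it is pushed in $P_\sigma$.

To pass to two letters, begin $P_{\rm start}$ by putting on each stack a new symbol that is never popped. Number all symbols from 1, and encode symbol $j$ as $a^{13}b^{13j}$. Pushes now push codewords. Replace $\mathrm{pop}\,j$ by
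$$\mathrm{pop}\;a^{13}b^{13j}a^{52},\quad\text{followed by pushing }a^{13}\text{ on each stack.}$$

To reach a $b$, the first thirteen $a$'s must come from one stack. All the $b$'s then come from that stack. The other stacks can supply only 39 of the last 52 $a$'s, so the chosen stack must now show an $a$. Its top symbol was therefore $j$. Each stack supplies thirteen of these $a$'s, and the pushes restore them. Conversely, these instructions can be executed whenever a stack shows symbol $j$, since another codeword lies beneath it.

The net effect is exactly to remove one codeword for $j$. All three claims follow. ∎

**Piles:** From now on, $a$ is the rank 9 and $b$ is the rank 6. The rank 3 is used as filler. All cards are spades until stated otherwise.

Piles 1–4 are the *data piles* and hold the four stacks. Piles 5 and 6 are the *stores* for 9 and 6 respectively. They hold the cards needed to clear letters that are never popped. Piles 7–9 are the *work piles*, used after the stock runs out. Pile 10 is the *ledger*, which receives every popped card.

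**Sweeps and layers:** Every row covers all the stacks, so we need a way to deal to one pile only. A *sweep* is thirteen rows in which nine piles receive the *plain run* $[K..A]$, which is then removed. The tenth pile, the *target*, receives a thirteen-card *layer*. In an *idle sweep* all ten piles receive plain runs.

For $x\in\{3,6,9\}$, let $M_x$ be the sequence $[Q..x+1],A,[x-1..2]$. Let $M_A=[Q..2]$. We use these layers.

| Layer | Cards, bottom to top | Difference from a full set |
|---|---|---|
| $D_x$, for $x\in\{3,6,9\}$ | $[K..x+2],\ A,\ [x..2],\ x+1$ | none |
| $C_{x,y}$, for $x\in\{A,3,6,9\}$, $y\notin\{J,Q\}$ | $y,\ M_x,\ K$ | lacks $x$, extra $y$ |
| $C_{x,y}$, for $x\in\{A,3,6,9\}$, $y\in\{J,Q\}$ | $K,\ M_x,\ y$ | lacks $x$, extra $y$ |
| $G_y$, for $y\in\{A,2,3\}$ | $y,\ [Q..A]$ | lacks $K$, extra $y$ |
| $T$ | $[K..2],\ 2$ | lacks $A$, extra 2 |

For example, $D_6$ is K, Q, J, 10, 9, 8, A, 6, 5, 4, 3, 2, 7. Its top card accepts a 6.

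The card $y$, or the top 2 of $T$, is the layer's *spare*. We write $C_x$ when the spare is to be fixed later.

**Commands:** The stock is mostly built from four commands.

- *Pop $x$*, for $x\in\{3,6,9\}$: sweep $C_x$ and then $D_x$ onto the ledger.
- *Push $c$ on pile $i$*, for $c\in\{A,6,9\}$ and $i\le6$: deal a row with $c$ on pile $i$ and 3 elsewhere. Sweep $C_3$ onto the ledger, then pop 3 eight times.
- *Blank*: deal a row of 3s. Sweep $C_3$ onto the ledger, then pop 3 nine times.
- *Deposit $x$*, for $x\in\{6,9\}$: perform a blank. Sweep $C_x$ and then $C_A$ onto the store for $x$, and push an ace on that store.

To *translate* one of the programs of Lemma 2, replace each instruction by its command. Then, for each $x\in\{6,9\}$, append as many deposits of $x$ as the program's pushes of $x$ exceed its pops of $x$.

**The task:** The word $u$ has five parts.

1. *The opening.* Piles 1–4 start as A, A, K, Q, J, 10, and the others as A, K, Q, J, 10. Constant rows of ranks $9,8,\dots,A$ follow. After the removals, only the initial aces remain.
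2. *The foot of the ledger.* Sweep 127 layers $C_A$, then $G_3,G_2,G_A$, onto the ledger.
3. *The gate.* Deal three rows with K on the ledger and 3 elsewhere. Then pop 3 twenty-seven times.
4. Push an ace on each store, so that piles 1–6 each have two aces.
5. The translation of $P_{\rm start}$, followed by some blanks.

The word $h(\sigma)$ is the translation of $P_\sigma$, followed by some blanks.

The word $z$ begins with the translation of $P_{\rm end}$ and some blanks. It then pushes 19 *cover aces* on each of piles 1–6. It ends by sweeping $C_A$ and then $T$ onto the ledger.

A blank puts ten spares on the ledger, and 10 is invertible modulo 13. We can therefore choose the numbers of blanks so that the number of spares put on the ledger is

- $0 \pmod{13}$ in $u$ after the gate kings,
- $0\pmod{13}$ in each $h(\sigma)$, and
- $12\pmod{13}$ in $z$.

Now fix the spares. Read from the top down, those of the ledger are $2,3,\dots,K,A,2,\dots$ cyclically. This agrees with the spares already given to $T,G_A,G_2,G_3$, and the last spare above the gate is a king. The spares of each store, from the top down, are $A,2,\dots,K,A,\dots$. Each of $u,h(\sigma),z$ puts a multiple of 13 spares on each store, by Lemma 2(3). Thus these words do not depend on $w$.

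We check that all ranks are equally frequent in each $h(\sigma)$ and in $uz$.

- Each 3, 6 or 9 dealt outside the opening and the sweeps is matched by one layer lacking that rank. So is each deposit's ace.
- The gate kings match the layers $G_y$.
- The 14 initial aces, the two aces of part 4 and the 114 cover aces number 130. They match the 127 layers $C_A$ of the foot, the last two layers of $z$, and the ace missing from the first cycle of ledger spares.

The spares otherwise form complete cycles, which proves the claim.

Suppose one of these words has $p$ cards of each rank. Its length is even, so $p$ is even. Choose $j$ with $p+10j=4m$ for an integer $m\ge p$. Append $j$ idle sweeps to $h(\sigma)$, or to $u$ in the case of $uz$. Give their $10j$ runs suits so that each suit has $4m/s$ full sets in all. Then each $h(\sigma)$ consists of whole packs, as does $uz$, and $u\,h(\sigma_1)\cdots h(\sigma_\ell)\,z$ is a task.

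**Play during the stock:** An *answer* to the command pop $x$ moves a single card $x$ from one of piles 1–9 onto the top card of that command's layer $D_x$.

**Lemma 3.** *In any play, until the last row is dealt, no pile is empty, only plain runs are removed, and every move is an answer. Also, the first card of a layer never extends a run containing a queen.*

*Proof.* There are no moves in the opening, by (F1). Call a later position *resting* if no sweep is in progress and the stock is not exhausted. We show by induction that resting positions satisfy two conditions.

- **(R1)** Each of piles 1–9 contains an ace that does not lie on a 2 and has only 3s, 6s and 9s above it. Its top run is thus a single A, 3, 6 or 9. The one exception is a store that has received a layer but not yet that deposit's ace. Its top run is a single K, Q or J.
- **(R2)** The ledger's top run is a single K, Q, J or 3; or it is $x+1$ or $[x+1..x]$ with $x\in\{3,6,9\}$; or it is A or $[Q..A]$. In the last case all top cards are aces. During the exception in (R1), the ledger's top run is 4 or $[4..3]$.

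The last assertion holds because a deposit begins with a blank, and a blank ends with pop 3.

Consider a move in such a position. By (F1), not all top cards are aces. No pile shows 2, 5 or 8, so the moved run does not have highest rank A, 4 or 7. At most one top run contains a rank of 10 or more, so its highest rank is not 10, J or Q either. Kings cannot move. The moved run is therefore a single 3, 6 or 9, and only an uncovered layer $D_x$ can receive it. So the move is an answer. Answers preserve (R1) and (R2), as do the rows outside sweeps.

Now consider a sweep. An idle sweep allows no move before its end, by (F1). Otherwise, after the first row nine piles show kings, and the target shows a king or a rank at most 10. The only resting top runs containing a queen are Q and $[Q..A]$, and the new card extends neither. So there is no move.

After each of rows 2–12, either all top ranks agree, or nine piles show the same rank $r\ge3$ and the target shows an ace that does not lie on a 2. Again there is no move. The last row removes the plain runs. Unless it ends the stock, the table of layers shows that (R1) and (R2) hold again.

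Finally, an ace is dealt onto a 2 only at the end of a plain run or of a layer $G_y$. In the latter case $y\ne K$, so no other run is completed. ∎

When the stock ends, the ledger above the gate kings is a sequence of *parcels* of three kinds, listed from bottom to top:

- $C_{x,y},D_x$ from a pop, with $x$ on top if the pop was answered;
- $3,C_{3,y}$ from the start of a push or blank;
- the last two layers, $C_{A,3}$ and $T$, each a parcel by itself.

Apart from its spare, a parcel consists of one or two full sets, with two exceptions. An unanswered pop $x$ lacks an $x$, and the last two parcels each lack an ace.

**If the program is executable, the task is winnable:** Answer each pop 3 with a filler card, and each pop 6 or 9 as in an execution of $P(w)$. When the stock ends, each work pile holds one ace. Each data pile holds two aces, blocks of thirteen equal letters, and its cover. Each store holds two aces, its deposits, and its cover. Every card on the table is a spade.

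In the endgame, one work pile holds the *carry* $[y-1..A]$, where $y$ is the next spare to be met. The carry is empty if $y=A$. To *collect* an exposed spare $y$, move the carry onto it and move $[y..A]$ back to the carry's pile. If $y=K$, the run is removed instead. No run is completed earlier: a spare at the top of its layer lies on a 2, and Lemma 3 covers spares at the bottom.

Suppose the other two work piles, $H$ and $E$, are empty. We can *clear* a layer $C_{x,y}$ together with a card $x$ that lies directly on it, directly under it, or on top of another pile. Nothing else may cover the layer. The moves are these.

1. If $x$ lies on the layer, move it to $E$.
2. The layer's top card is its spare or its king. Collect the spare, or move the king to $H$.
3. If $x\neq A$, move $[x-1..2]$ and then the ace to $E$.
4. If the spare has been collected, move $[K..x+1]$ to $H$. Otherwise move $[Q..x+1]$ to $H$ and collect the spare.
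5. Move $x$ to $H$ unless it is in $E$. Then move the run in $E$, if any, to $H$.

The run in $H$ is now complete, so $H$ and $E$ are empty again.

This procedure clears a parcel $3,C_{3,y}$ directly. For the parcel of an answered pop, move $[x+1..x]$ and then $[x-1..2]$ to $H$. Move the exposed $x$ to $E$ and the ace to $H$. Then move $[x+1..A]$ back onto $[K..x+2]$, completing a run. Continue with $C_{x,y}$ from step 2.

The whole endgame runs as follows.

1. Move the ace of pile 7 onto the spare of $T$, and move $[2..A]$ back as the carry. Complete the rest of $T$ with the ace of pile 8. Clear $C_{A,3}$ with the ace of pile 9, using pile 8 as $H$; here $E$ is not needed.
2. Clear the remaining parcels from the top down. The last spare is a king, so all three work piles end empty.
3. Move the gate kings to the work piles. For $y=A,2,3$, complete one king with the run $[Q..A]$ of $G_y$ and collect $y$.
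4. Clear the next 114 layers $C_A$ with the cover aces. Since $3+114=9\cdot13$, the work piles end empty.
5. While a data pile shows a block of thirteen letters $x$, use the top thirteen deposits of the store for $x$. In each, clear $C_A$ with the deposit's ace and $C_x$ with one letter of the block. The 26 spares form two cycles, so the work piles end empty. There is exactly one deposit for each unpopped letter, so letters and deposits run out together.
6. Clear the last thirteen layers $C_A$ with the twelve aces of piles 1–6 and, finally, the ace at the bottom of the ledger.

Every card has now been removed.

**If the task is winnable, the program is executable:** Fix a winning play. We claim that it answers every pop 6 and pop 9.

Consider the position just after the last row and its removals. Mark seven aces: the lowest cover ace of each of piles 1–6, and the ace directly under the gate kings. From here on, treat moves and removals as separate steps, and call a card *disturbed* once it has been moved or removed. Stop just before the first step that disturbs a marked ace. Let $N_r$ be the number of disturbed cards of rank $r$ at that moment.

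Removals take equally many cards of each rank. By (F2), a disturbed king still on the table is at the bottom of a pile. That pile must be a work pile, since the others still contain their marked aces. A disturbed ace still on the table is a top card. Hence
$$N_K-N_x\le3\quad(x=6,9),\qquad\qquad N_A-N_K\le10. \tag{1}$$

The disturbed cards from the ledger form a top segment of it, above its marked ace. Every other disturbed card is an ace or a 3. By (F2), the marked ace about to be disturbed is a top card, so all cards originally above it are disturbed.

Suppose it is a cover ace. Then at least 18 cover aces are disturbed. In a top segment of the ledger made of whole parcels, kings outnumber aces by at most three: two from the last two parcels and one from the spares. The rest of the disturbed segment is part of one parcel or of the gate, and has at most three kings. So $N_A-N_K\ge18-6=12$, contradicting (1).

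The marked ace is therefore the one under the gate, and all parcels and gate kings are disturbed. For $x\in\{6,9\}$, the spares above the gate include equally many kings and cards of rank $x$. So
$$N_K-N_x=3+(\text{number of unanswered commands pop }x).$$
By (1) there are no such commands, which proves the claim.

Every command begins by dealing to the ledger a card that stays there until the stock ends. Each pop 6 or 9 is therefore answered before the next command begins. By Lemma 3 and (R1), its answer is a previously pushed letter taken from the top of a data pile. Ignoring the 3s and aces in those piles gives an execution of $P(w)$. With Lemmas 1 and 2, this proves (b). ∎

**Proof of the Corollary:** By padding, every language in NP reduces in polynomial time to one in $\mathrm{NTIME}(n)$. With the Theorem this gives (1).

The reduction in (b) takes linear time, so a deterministic linear-time machine for $W_s$ would give one for every language in $\mathrm{NTIME}(n)$. Paul, Pippenger, Szemerédi and Trotter [10] proved that deterministic and nondeterministic linear time differ for multitape Turing machines. This gives (2).

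For (3), a three-stack machine can simulate one step of a given Turing machine for each letter of a unary input. Stack 1 holds the state and the tape from the head rightward. Stack 2 holds the tape to the left, and both have bottom markers. End rules apply only in halting states. Our construction from a three-stack machine is effective. With $v=h(1)$, some $uv^kz$ is winnable exactly when the Turing machine halts on blank tape.

For (4), padding gives an NEXP-complete language $B\subseteq\{0,1\}^*$ accepted in nondeterministic time $O(2^\ell)$ on inputs of length $\ell$. Let $L$ contain the word $1^k$ exactly when the binary expansion of $k$ is a 1 followed by a word of $B$. Converting $k$ to binary takes time $O(k)$, and $2^\ell\le k$, so $L\in\mathrm{NTIME}(n)$. Part (b) gives hardness. For membership, write out the task and apply (a). ∎

The same words work for the 44-card opening layout described in [1]. All its top cards are then jacks, and the only available action is to deal the row of tens. Compulsory removal, by contrast, is used in every sweep, and we make no hardness claim for the variant in which a completed suit may stay on the table.
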